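# An Online Gradient-Based Policy for Arbitrary Packing Constraints with Logarithmic Complexity and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based caching policies perform almost as well as the best static allocation on every request sequence, but they must project their state onto the feasible set after each request. Carra and Neglia showed that this takes logarithmic amortized time for one cache with equal-sized items. Their data structure relies on there being a single capacity constraint.

We show that the same complexity is achievable under any system of packing constraints with sparse columns, and for arbitrary concave rewards. Our policy replaces the projection with a few random decrements. It is feasible in every round, and its regret is within a factor $1+\varepsilon$ of the bound for projected gradient ascent. It spends $O(d\log N/\varepsilon)$ amortized time per nonzero gradient entry, where $N$ is the number of variables and each variable appears in at most $d$ constraints. Neither bound depends on the number of constraints or on a condition number. The regret is optimal up to a constant for every packing polytope, and the exponent of $d$ is optimal under the OMv conjecture. We also give integral policies for soft and for hard constraints.

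## 1 Introduction

A caching policy has *no regret* if its average reward approaches that of the best static allocation in hindsight, whatever the requests. Online gradient ascent has this property [2–4], but its projection step involves the whole catalog. The OGB policy of Carra and Neglia [1] performs the projection implicitly, in $O(\log N)$ amortized time per request. Their paper closes by asking about items of different sizes and about more general online convex optimization problems.

These questions matter because a storage decision usually consumes several resources. An item may count against the memory of a server, the quota of a tenant and a limit on its own replicas. Bandwidth allocation and assignment have the same structure: many constraints, each variable in few of them, and requests that concern few variables.

**Limitation of the prior work.** Implicit projections [1, 7] handle a single sum constraint. For general feasible sets, existing methods solve optimization problems over all the variables, or pay in regret for the shape of the set. Table 1 summarizes the situation. To our knowledge, no previous policy for general packing constraints combines optimal regret, feasibility in every round and logarithmic time per request.

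| Method | Feasible set | Regret | Work per request |
|---|---|---|---|
| Projected gradient [2] | convex | $D\sqrt T$ | one projection |
| Separation oracle [9, 10] | convex | $O(\kappa D\sqrt T)$ | oracle calls, vector operations |
| Separation oracle [11] | convex | $\tilde O(D\sqrt{NT}+\kappa DN)$ | oracle calls, matrix operations |
| OGB [1] | one cardinality constraint | $D\sqrt T$ | $O(\log N)$ |
| This paper | any packing polytope | $(1+\varepsilon)D\sqrt T$ | $O(d\log N/\varepsilon)$ |

*Table 1. Bounds for $T$ unit requests. Here $D$ bounds the norm of feasible points, and $\kappa$ is the ratio of the outer to the inner radius of the set.*

**Contributions.** When a constraint is violated, our policy lowers one random positive variable in that constraint. In expectation and to first order, this moves the state toward every feasible point at once. Each decrement also undoes an earlier increment, so the number of decrements and the noise they introduce are bounded independently of the geometry. This gives the following results.

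- For concave rewards over any packing polytope, we obtain the regret of projected gradient ascent in time proportional to the number of nonzero gradient entries (Theorem 1). The same holds for the regret of exponential weights (Theorem 2).
- We obtain integral policies with optimal regret under arbitrary soft constraints. We also treat hard constraints, for large capacities in general and for all capacities in assignment problems (Theorem 3).
- We prove lower bounds for both regret and time (Theorem 4).

**Roadmap.** Sec. 2 gives the model, and Sec. 3 states the policy and the results. Sections 4 and 5 describe the fractional and integral updates. Sec. 6 proves the lower bounds. Sec. 7 discusses related work and Sec. 8 concludes. The remaining proofs are in the appendices.

## 2 Background and motivation

### 2.1 Online allocation under packing constraints

The feasible set is a bounded polytope
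$$\mathcal F=\{f\in\mathbb R_+^N: Af\le b\},\qquad A\in\mathbb R_+^{m\times N},\quad b\in\mathbb R_+^m .$$
Each column of $A$ has at most $d$ nonzero entries. Bounds such as $f_i\le1$ are rows of $A$. Let $D=\max_{f\in\mathcal F}\|f\|_2$. In the upper bounds, any known upper estimate of $D$ can be used instead.

In round $t$ the policy chooses $f_t\in\mathcal F$, earns a concave reward $\phi_t(f_t)$, and receives the nonzero entries of a supergradient $g_t$ of $\phi_t$ at $f_t$. These entries may have either sign. The regret is
$$R_T=\sup_{\phi_1,\dots,\phi_T}\Big\{\max_{u\in\mathcal F}\sum_{t=1}^T\phi_t(u)-\mathbb E\sum_{t=1}^T\phi_t(f_t)\Big\}.$$
A *request* is the special case $\phi_t(f)=w_tf_{i_t}$ with $w_t\in[0,1]$.

An integral policy chooses $x_t\in\{0,1\}^N$. Its constraints are *soft* if $A\,\mathbb E[x_t]\le b$, as in [1], and *hard* if $Ax_t\le b$ always. Arithmetic operations, exponentials and uniform random draws have unit cost. We write $z^+=\max(z,0)$.

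### 2.2 Motivation

**Crossing constraints.** Under one cardinality constraint, the projection subtracts a common amount from the positive variables, subject to their bounds. OGB stores this amount as a global offset. When constraints cross, the same subtraction changes the load of every other row that shares a positive variable. An offset does not reveal these loads, so even testing feasibility becomes expensive.

**Examples.** Items of different sizes give one weighted row. Several resource types and overlapping quotas add a few rows per item. Allocating rates to network paths gives one row per link, and $d$ is the hop count.

In the *assignment problem*, each item can be stored in at most one cache, and cache $w$ holds an integer number $b_w$ of items. There is one variable for each allowed pair of an item and a cache, and $d=2$. Bipartite matching is the case $b_w=1$.

## 3 Solution overview

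The policy keeps a counter $z_i\ge0$ for each variable and sets $f_i=\psi(z_i)$. The *link function* $\psi$ is continuous, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. The only other parameter is the decrement size $\gamma>0$.

**Algorithm 1 (random decrements).** Start with $z=0$. In each round:

1. Play $f=\psi(z)$, applied coordinatewise, and receive $g_t$.
2. For every $i$ with $g_{t,i}\ne0$, set $z_i\leftarrow(z_i+g_{t,i})^+$.
3. While some row $r$ has $\sum_j a_{rj}\psi(z_j)>b_r$:
   - draw $J$ from $\{j:z_j>0\}$ with probability proportional to $a_{rj}$;
   - set $z_J\leftarrow(z_J-\gamma)^+$.

Any violated row may be chosen in step 3.

**Theorem 1.** *Suppose every $g_t$ has at most $s$ nonzero entries and $\|g_t\|_2\le L$. For $\varepsilon\in(0,1]$, let*
$$\psi(z)=\eta z^+,\qquad \eta=\frac{D}{L\sqrt T},\qquad \gamma=\frac{\varepsilon L}{\sqrt s}.$$
*Then Algorithm 1 always plays in $\mathcal F$, and*
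$$R_T\le(1+\varepsilon)DL\sqrt T .$$
*After linear-time initialization, the first $t$ rounds take $O(tsd\log N/\varepsilon)$ time, for every $t$ and every outcome of the draws. The factor $\log N$ is absent if the nonzero entries within each row are equal.*

*If the rewards depend on the past and present states of the policy, the expected regret against the best allocation in hindsight is at most $(1+3\sqrt\varepsilon)DL\sqrt T$.*

An exponential link gives a bound in terms of the optimal reward.

**Theorem 2.** *Suppose $\mathcal F\subseteq[0,1]^N$ contains all unit coordinate vectors, and $\|f\|_1\le k$ on $\mathcal F$. Suppose $\phi_t(f)=\langle g_t,f\rangle$ with $g_t\in[0,1]^N$, and the best static reward is at most $U$. Let*
$$\psi(z)=\frac{(e^{\eta z}-1)^+}{N},\qquad \eta=\min\Big\{1,\sqrt{k\ln(N+1)/U}\Big\},\qquad\gamma=1 .$$
*Then $R_T\le9\sqrt{kU\ln(N+1)}$, and the amortized time is $O(d\log N)$ per nonzero gradient entry.*

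The integral policies are compared with the best fractional allocation.

**Theorem 3.** *Let $\mathcal F\subseteq[0,1]^N$, and consider $T\ge2$ requests fixed in advance.*

1. *Under soft constraints, there is an integral policy with regret at most $(1+\varepsilon)D\sqrt T$ and amortized time $O(d\log N/\varepsilon)$. It fetches at most $D\sqrt T$ items in expectation.*
2. *Suppose $b_r\ge Ba_{rj}$ for all $j$ in every row other than the bounds $f_i\le1$, where $B\ge6\ln(mT^2)$. Under hard constraints, there is an integral policy with amortized time $O(d\log N)$ and regret at most $2D\sqrt T+T\sqrt{6\ln(mT^2)/B}+1$.*
3. *Consider an assignment problem with arbitrary capacities, whose largest assignment has $k\le T$ items. Under hard constraints, there is an integral policy with regret at most $4\sqrt{kT}$ and amortized time $O((T/k)\log^3T)$.*

The regret in part 2 is $O(D\sqrt T)$ when $T\ln(mT^2)=O(D^2B)$. Part 3 reaches average regret $\alpha$ with $O(\alpha^{-2}\log^3T)$ time per request, however large the system is.

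**Theorem 4.**

1. *For every $\mathcal F$, every policy has $R_T\ge(1-o(1))DL\sqrt{T/8}$ as $T\to\infty$, even for linear rewards with one nonzero gradient entry, equal to $\pm L$.*
2. *Assume the OMv conjecture and fix $c\in(0,1)$. No policy for all $0/1$ packing systems has polynomial preprocessing time, always plays in $\mathcal F$, has regret $N^{o(1)}\sqrt{NT}$ on requests, and takes $O(d^{1-c})$ amortized time to process a request or report a coordinate of its state.*

Theorems 1 and 2 are proved in Appendix A from the lemmas of the next section.

## 4 Updating the Probabilities

### 4.1 Replacing the projection: Main idea

The analysis of gradient ascent uses the projection to restore feasibility without moving away from any comparator. A random decrement has the second property in expectation, to first order.

**Lemma 1.** *Let $f$ be the state before a decrement, and let $q$ be the distribution of $J$. Then $\langle q,f-u\rangle>0$ for every $u\in\mathcal F$.*

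*Proof.* Let $r$ be the violated row, and let $W=\sum_{j:z_j>0}a_{rj}$. Since $\langle a_r,f\rangle>b_r\ge0$, we have $W>0$. The omitted coordinates have $f_j=0$ and $a_{rj}u_j\ge0$. Hence
$$\langle q,f\rangle=\frac{\langle a_r,f\rangle}{W}>\frac{b_r}{W}\ge\frac{\langle a_r,u\rangle}{W}\ge\langle q,u\rangle.\qquad\square$$

A decrement may do very little to reduce the violation, so one might expect the running time to depend on the coefficients of $A$. It does not, because decrements can only remove what the gradients have added.

**Lemma 2.** *The number of decrements in the first $t$ rounds is at most*
$$\sum_{\tau\le t}\Big(\|g_\tau\|_0+\frac{\|g_\tau\|_1}{\gamma}\Big),$$
*where $\|g\|_0$ counts nonzero entries. In particular, step 3 terminates and every played state is feasible.*

*Proof.* A decrement either lowers $\sum_i z_i$ by $\gamma$ or sets a positive counter to zero. The sum starts at zero, stays nonnegative, and grows by at most $\|g_\tau\|_1$ in round $\tau$. A zero counter becomes positive only through a nonzero gradient entry. $\square$

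The same accounting controls the second-order error. Define
$$\Psi(z)=\int_0^z\psi(y)\,dy,\qquad \Psi^*(u)=\sup_{z\ge0}\{uz-\Psi(z)\}.$$
With $z$ denoting the counters at the start of round $t$, let
$$\beta_t=\sum_i\big[\Psi(z_i+g_{t,i})-\Psi(z_i)-\psi(z_i)g_{t,i}\big],\qquad
\mu_t=\sum_i\big[\psi(z_i+g_{t,i})-\psi(z_i)\big]^+ .$$
The term $\beta_t$ is the usual error of a gradient step, and $\mu_t$ is the mass that the step adds to $f$.

For the $n$-th decrement, let $f^{(n)}$ be the preceding state, $q_n$ the sampling distribution and $J_n$ the sample. Put $\xi_n=e_{J_n}-q_n$, where $e_j$ is the $j$-th coordinate vector.

**Lemma 3.** *For every outcome and every $u\in\mathcal F$,*
$$\sum_t\langle g_t,u-f_t\rangle\le\sum_i\Psi^*(u_i)+\sum_t(\beta_t+\gamma\mu_t)+\gamma\sum_n\langle\xi_n,u-f^{(n)}\rangle.\tag{1}$$
*For fixed $u$, the last sum has expectation zero.*

*Proof.* Consider the potential $H(z)=\sum_i(\Psi(z_i)-u_iz_i)$. It starts at zero and is never below $-\sum_i\Psi^*(u_i)$. Replacing a negative coordinate by zero does not increase $H$, because $u\ge0$ and $\Psi$ vanishes on $(-\infty,0]$.

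Step 2 therefore increases $H$ by at most $\langle g_t,f_t-u\rangle+\beta_t$.

Now consider a decrement of coordinate $J$. It removes mass $\delta=\psi(z_J)-\psi(z_J-\gamma)$ from $f$. Since $\psi$ is nondecreasing, $H$ increases by at most
$$\Psi(z_J-\gamma)-\Psi(z_J)+\gamma u_J\le-\gamma\psi(z_J-\gamma)+\gamma u_J=\gamma(u_J-f_J)+\gamma\delta .$$
By Lemma 1, $u_J-f_J\le\langle e_J-q,u-f\rangle$.

The vector $f$ starts at zero and stays nonnegative, so the removed masses $\delta$ sum to at most $\sum_t\mu_t$. Adding all the changes of $H$ gives (1).

Finally, $\xi_n$ has conditional mean zero given everything before the draw. For bounded gradients, Lemma 2 bounds the number of draws deterministically. The last sum is thus a martingale stopped at a bounded time. $\square$

### 4.2 Replacing the projection: The algorithm

We store the load of each row and a doubly linked list of the violated rows. Changing one counter affects at most $d$ loads, so both are maintained in $O(d)$ time.

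Each row also has a fixed balanced binary tree over its nonzero entries. Leaf $j$ has weight $a_{rj}$ if $z_j>0$ and weight zero otherwise. Internal nodes store the sums below them. Drawing $J$ takes $O(\log N)$ time. When a counter becomes positive or returns to zero, the trees are updated in $O(d\log N)$ time.

If the nonzero entries of a row are equal, an array of its positive variables replaces the tree. With position pointers, insertion, deletion and uniform sampling take constant time.

Each gradient entry and each decrement therefore costs $O(d\log N)$, or $O(d)$ when all rows are of the second kind. The state is explicit, and any coordinate can be read in constant time.

**Implicit constraints.** Lemmas 1–3 only require a violated valid inequality with nonnegative coefficients. Let $\mathcal F\subset\mathbb R_+^N$ be any compact convex set that is closed under decreasing coordinates. If $a$ separates a point $f\ge0$ from $\mathcal F$, so does $a^+$: the maximum over $\mathcal F$ is unchanged, and $\langle a^+,f\rangle\ge\langle a,f\rangle$. The regret bounds of Theorem 1 thus hold for every such set, with $O(s/\varepsilon)$ amortized calls per round to a separation oracle.

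## 5 Updating the Sample

**Problem definition.** We now turn the fractional states into sets of stored items. Throughout this section the rewards are requests fixed in advance, and the states come from Theorem 1 with $s=L=1$. The rounding uses independent randomness, so we may condition on the entire fractional trajectory.

**Current solutions.** OGB uses the permanent random numbers of Brewer et al. [18], which give soft constraints. Computing a new dependent rounding after each request would require reading the whole state.

**Our approach.** Algorithm 1 changes few coordinates, so permanent random numbers apply directly. For assignments under hard constraints, we maintain many integral solutions together and repair them locally.

### 5.1 Arbitrary constraints

*Proof of Theorem 3, parts 1 and 2.* Draw independent uniform numbers $p_i\in[0,1)$ once, and set $x_{t,i}=1$ exactly when $p_i<f_{t,i}$. Only coordinates changed during a round need to be inspected. Since $\mathbb E[x_t\mid f_t]=f_t$, the regret is unchanged. The expected number of fetches is
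$$\mathbb E\sum_{t,i}(f_{t+1,i}-f_{t,i})^+\le\eta T=D\sqrt T .$$
This proves part 1.

For part 2, take $\varepsilon=1$ and $\theta=\sqrt{6\ln(mT^2)/B}\le1$, and store $i$ when $p_i<f_{t,i}/(1+\theta)$. The bounds $x_i\le1$ always hold. The load of any other row is a sum of independent variables in $[0,b_r/B]$, with mean at most $b_r/(1+\theta)$. By the Chernoff bound, it exceeds $b_r$ with probability at most
$$e^{-\theta^2B/6}=\frac1{mT^2}.$$
If a sample is ever infeasible, store nothing from that round onward. This happens with probability at most $1/T$, so it costs at most $1$ in expectation. The scaling costs at most $\theta T$. $\square$

### 5.2 Assignments: The algorithm

Let $K=\lceil\sqrt{T/k}\rceil$. Represent $f_{iw}$ by $\lfloor Kf_{iw}\rfloor$ parallel edges, called *tokens*, from item $i$ on the left to cache $w$ on the right. Split cache $w$ into $b_w$ vertices, and attach each new token to one that has fewer than $K$ tokens. At the end of a round we perform deletions before insertions, so such a vertex exists. Which token is deleted, and where a new one is attached, follow a fixed rule that ignores the colors introduced next.

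All vertices now have degree at most $K$. We give each *end* of a token a color in $\{1,\dots,K\}$, with distinct colors at each vertex. A new token takes any free color at each end. A token is *good* if its two colors agree, and *defective* otherwise.

One color is drawn uniformly at the start, independently of everything else. The stored assignment consists of the good tokens of that color, so it always satisfies the hard constraints. It remains to make each token unlikely to be defective.

**Trails.** Let $\tau_0$ be defective, with left color $a$ and right color $a'$. Start at its right endpoint $v_1$. Leave each right vertex through its end of color $a$, and each left vertex through its end of color $a'$. Continue as long as the required end exists and belongs to a good token. This produces good tokens $\tau_1,\dots,\tau_h$, the *trail* of $\tau_0$, and vertices $v_1,\dots,v_{h+1}$.

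**Repairs.** Put $\Lambda=1+\log_2(2T)$ and $\ell=\lceil2K^2\Lambda^2\rceil$. If $h<\ell$, let $j=h+1$. Otherwise draw $j$ uniformly from $\{1,\dots,\ell\}$. To *repair* $\tau_0$, exchange the colors $a$ and $a'$ at each of $v_1,\dots,v_j$.

This takes $O(\ell)$ time and makes $\tau_0$ good. If $j\le h$, the token $\tau_j$ becomes defective.

**Schedule.** After the $n$-th insertion we run *batch* $n$. Let $2^p$ be the largest power of two dividing $n$.

1. Form a pool $Q$ from the new token, if it is defective, and the lists $S_{n-1},S_{n-2},S_{n-4},\dots,S_{n-2^{p-1}}$. Empty these $p$ lists.
2. While $Q$ is nonempty, remove a uniformly random token from $Q$ and repair it. Put any token that becomes defective in the list $S_n$.

A token that becomes good or is deleted immediately leaves its pool or list. Appendix B shows that, under this schedule, each token is defective with probability at most $1/K$ in every round.

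## 6 Lower bounds

*Proof of Theorem 4, part 1.* Choose $u\in\mathcal F$ with $\|u\|_2=D$. Devote $n_i=\lfloor Tu_i^2/D^2\rfloor$ rounds to gradients $\pm Le_i$ with independent uniform signs. Use independent random signs on any coordinate in the remaining rounds. Every policy has expected reward zero.

Let $Y_i$ be the sum of the signs on coordinate $i$. Zeroing coordinates preserves feasibility, so the best static reward is at least $L\sum_iu_iY_i^+$. Khintchine's inequality gives $\mathbb EY_i^+=\frac12\mathbb E|Y_i|\ge\sqrt{n_i/8}$. Summing over $i$ proves the bound. $\square$

For part 2 we use the following consequence of the online matrix–vector (OMv) conjecture, due to Henzinger et al. [22]. Fix $\delta>0$. After polynomial preprocessing of an $n\times n$ Boolean matrix $M$, no algorithm answers $n$ online queries "is $y^\top My'$ nonzero?" in total time $O(n^{3-\delta})$ with error probability at most $1/3$.

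*Proof of Theorem 4, part 2.* Suppose such a policy exists. Create a variable for each row and each column of $M$. Impose $f_i\le1$ on every variable, and $f_i+f_j\le1$ whenever row $i$ and column $j$ have $M_{ij}=1$. Thus $N=2n$ and $d\le n+1$. Set $\delta=c/4$ and $T=2n\lceil n^{3\delta}\rceil$, and preprocess the policy.

A query specifies a set $S$ of variables and asks whether $S$ contains a constrained pair. Feed the policy $T$ independent uniform requests, with weight one on $S$ and zero elsewhere. At a uniformly random round $t$, read its state and form
$$Z=\{i\in S:f_{t,i}\le1/2\}.$$
By feasibility, every constrained pair in $S$ meets $Z$. If $|Z|\le n^{1-\delta}$, scanning the rows and columns in $Z$ answers the query exactly in $O(n^{2-\delta})$ time.

Suppose $S$ contains no constrained pair. Its indicator vector is then feasible. Each request is independent of the state that serves it, so
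$$\mathbb E\sum_{i\in S}(1-f_{t,i})\le\frac{2nR_T}{T}\le n^{1-3\delta/2+o(1)}.$$
Every term is nonnegative, and each member of $Z$ contributes at least $1/2$. By Markov's inequality, $|Z|>n^{1-\delta}$ has probability $o(1)$.

Repeat the experiment $O(\log n)$ times, undoing the policy's memory writes after each run. If $Z$ is large in every run, answer that $S$ contains a constrained pair. The error probability is at most $1/(3n)$ per query.

A run takes $O(Tn^{1-c})=O(n^{2-\delta})$ time. All $n$ queries therefore take $O(n^{3-\delta}\log n)$ time, a contradiction. $\square$

## 7 Related work

No-regret caching was introduced by Paschos et al. [3], and developed through perturbed leaders [5, 6] and mirror descent [4]. The closest work is OGB [1]. Earlier, Duchi et al. [7] gave logarithmic-time projections onto the $\ell_1$ ball under sparse gradients. Both compute exact projections for one sum constraint. Gupta et al. [15] use sparse losses to improve regret through the choice of mirror map. The regret in Theorem 2 has the same form as that of Component Hedge [14], which performs an entropic projection in every round.

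Projection-free methods access the feasible set through an oracle. Linear optimization oracles are used in [8, 12]. With a constant number of calls per round on general convex sets, their dimension-free regret is $\Omega(T^{3/4})$ [13]. Separation oracles are used in [9–11]. In particular, Garber and Kretzu [9] also repeat small steps along separating directions until the point is feasible. Their steps use the whole separating vector, and their bounds depend on an inner ball. We sample one coordinate per step and bound the work by the mass added.

Several ingredients are borrowed. Random coordinate updates appear in offline solvers for games and packing programs [16, 23]. Charging decrements to increments is the argument of Misra and Gries [17], and [1] counts zeroed coordinates in the same way. The potential in Lemma 3 is standard in mirror descent, as is the random-sign argument in Sec. 6.

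The assignment rounding combines König's alternating paths with random truncation, used for edge coloring in [19]. It also uses a standard count of the alternating paths through an edge (see [20]) and the logarithmic method [21].

## 8 Conclusions and perspectives

Optimal regret at logarithmic cost per request extends from a single cache to all sparse packing systems. The policy needs only the row loads and a way to sample a positive variable from a violated row.

Three limits remain. The time bounds are amortized. The analysis requires nonnegative constraint coefficients, so it does not cover flow conservation. Finally, the results for integral allocations under hard constraints are weaker than the fractional ones: the general bound needs large capacities, and the assignment policy has a running time that grows with $T/k$ and may move many items after one request. We do not know whether integral matchings admit optimal regret in polylogarithmic time for every horizon.

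## Appendix A. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We have $\|g_t\|_1\le\sqrt s\,L$. By Lemma 2, every played state is feasible, and the first $t$ rounds contain at most $(1+1/\varepsilon)st$ decrements. The time bounds follow from Sec. 4.2.

The link $\psi(z)=\eta z^+$ is $\eta$-Lipschitz, and
$$\Psi^*(u_i)=\frac{u_i^2}{2\eta},\qquad\beta_t\le\frac{\eta L^2}{2},\qquad\gamma\mu_t\le\gamma\eta\sqrt s\,L=\varepsilon\eta L^2 .$$
Concavity gives $\phi_t(u)-\phi_t(f_t)\le\langle g_t,u-f_t\rangle$. Taking expectations in (1),
$$R_T\le\frac{D^2}{2\eta}+\frac{\eta L^2T}{2}+\varepsilon\eta L^2T=(1+\varepsilon)DL\sqrt T .$$

For adaptive rewards, (1) still holds simultaneously for all $u$, and $\sum_n\langle\xi_n,f^{(n)}\rangle$ still has mean zero. Taking the maximum over $u$ before the expectation adds at most $\gamma D\,\mathbb E\|\sum_n\xi_n\|_2$. The $\xi_n$ are martingale differences with conditional second moment $1-\|q_n\|_2^2\le1$. The added term is therefore at most
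$$\gamma D\sqrt{(1+1/\varepsilon)sT}=\sqrt{\varepsilon+\varepsilon^2}\;DL\sqrt T .$$
Since $\varepsilon+\sqrt{\varepsilon+\varepsilon^2}\le3\sqrt\varepsilon$, the last claim follows. $\square$

*Proof of Theorem 2.* Here $\|g_t\|_1\le\|g_t\|_0$, so Lemma 2 allows at most two decrements per nonzero entry. This gives the time bound.

For $u_i\in[0,1]$,
$$\Psi^*(u_i)=\int_0^{u_i}\frac{\ln(1+Ny)}{\eta}\,dy\le\frac{u_i\ln(N+1)}{\eta}.$$
Since $\psi$ is nondecreasing and $g_{t,i}\in[0,1]$, we have $\beta_t\le\mu_t$. Using $e^y-1\le2y$ on $[0,1]$,
$$\mu_t=\sum_i\Big(f_{t,i}+\frac1N\Big)(e^{\eta g_{t,i}}-1)\le2\eta\Big\langle g_t,f_t+\frac{\mathbf 1}{N}\Big\rangle .$$
The vector $\mathbf 1/N$ is feasible, so its total reward is at most $U$. We may assume that the policy's expected reward is also at most $U$, since otherwise its regret is negative. Then (1) gives
$$R_T\le\frac{k\ln(N+1)}{\eta}+8\eta U .$$
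If $U\ge k\ln(N+1)$, this is the claimed bound. Otherwise $R_T\le U\le\sqrt{kU\ln(N+1)}$. $\square$

## Appendix B. Proof of Theorem 3, part 3

The assignment polytope has integral vertices, so $D=\sqrt k$. Use Theorem 1 with $\varepsilon=1$. Then $\eta=\sqrt{k/T}$, and the fractional regret is at most $2\sqrt{kT}$.

A request raises one coordinate by at most $\eta$, and $K\eta\le2$. There are thus at most $2T$ token insertions, and no more deletions than insertions. We condition on the fractional trajectory, which fixes these operations.

**Effect of a repair.** A trail enters each right vertex through an end of color $a'$, and each left vertex through an end of color $a$. A repeated vertex would therefore be entered twice through the same token. Tracing both occurrences backward would identify $\tau_0$ with a good token, which is impossible. So $v_1,\dots,v_{h+1}$ are distinct. None of them is the left endpoint of $\tau_0$, whose end of color $a$ belongs to $\tau_0$.

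Exchanging the two colors at $v_1,\dots,v_j$ keeps the colors distinct at each vertex. It changes the right end of $\tau_0$ and both ends of $\tau_1,\dots,\tau_{j-1}$, leaving all these tokens good. If $j\le h$, it also changes one end of $\tau_j$. If $j=h+1$, the only other end that can change belongs to a token that was already defective. A repair thus makes at most one good token defective.

**Few trails share a token.** Fix the current coloring and a good token $\sigma$. If $\sigma$ lies on the trail of a token with ordered colors $(a,a')$, its color is $a$ or $a'$. This leaves at most $2K$ ordered pairs.

For each pair, the direction in which $\sigma$ is traversed is determined, and the trail can be followed backward in only one way. It starts at the first defective token encountered. Hence $\sigma$ lies on at most $2K$ trails.

**One batch.** Conditionally on the past, the next repair makes $\sigma$ defective with probability at most $2K/(|Q|\ell)$. The pool size strictly decreases with each repair and never exceeds $2T$. The probability that $\sigma$ turns from good to defective during a given batch is therefore at most
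$$\frac{2K}{\ell}\sum_{y=1}^{2T}\frac1y\le\frac{2K\Lambda}{\ell}.\tag{2}$$

**All batches.** Between batches, every defective token belongs to the list of the batch in which it last became defective. After batch $n$, the index of every nonempty list is obtained from $n$ by clearing some number of its lowest binary digits. This follows by induction: the indices that have this property for $n-1$ but not for $n$ are exactly those emptied in batch $n$.

At any fixed round there are at most $\Lambda$ such indices, and they do not depend on the rounding's randomness. By (2), each token is defective with probability at most
$$\frac{2K\Lambda^2}{\ell}\le\frac1K .$$

**Regret.** The good tokens at an item have distinct colors, and the stored color is uniform and independent. So item $i$ is in cache $w$ at round $t$ with probability at least
$$\frac{\lfloor Kf_{t,iw}\rfloor}{K}\Big(1-\frac1K\Big)\ge f_{t,iw}-\frac2K .$$
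Rounding adds at most $2T/K\le2\sqrt{kT}$ to the regret, for a total of $4\sqrt{kT}$.

**Time.** Let $2^p$ be the largest power of two dividing $n$. By induction, batch $n$ starts with at most $1+\sum_{i<p}2^i=2^p$ tokens, so it puts at most $2^p$ tokens in $S_n$. Summing over $n\le2T$ gives at most $2T\Lambda$ repairs.

Each vertex keeps an array indexed by color, allocated in $O(K)$ time on first use. An insertion then takes $O(K)$ time and a repair takes $O(\ell)$ time. The total is $O(T\Lambda\ell)$, which is $O((T/k)\log^3T)$ per request. $\square$
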